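\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newlist{props}{enumerate}{1}
\setlist[props]{label={\rm (\roman*)},itemsep=1pt}
\algtext*{EndFor}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vzero}{\mathbf{0}}

\begin{document}

\title{\Large Maximizing Orthant-Submodular Functions Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ward and \v{Z}ivn\'y gave two greedy algorithms for maximizing non-negative
$k$-set functions that are submodular in every orthant and $r$-wise monotone.
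Both label the elements irrevocably, one at a time and in any order. Their
guarantees, $1/(1+r)$ and $1/(1+\sqrt{k/2})$, tend to zero. We ask whether every
online algorithm must suffer such a decay.

It need not, and the correct limit is $1/(4e)$. We give a randomized online
algorithm that makes polynomially many value queries and is
$(1/(4e)-\varepsilon)$-competitive for every $k$, with no monotonicity
assumption at all. Conversely, for all $k\ge r$, no online algorithm with
subexponentially many queries has a ratio better than $1/(4e)+O(r^{-1/3})$ on
$r$-wise monotone functions. We also show that the original deterministic
algorithm comes within two percent of $1/(4e)$ if it ignores each element
with a fixed probability.
\end{abstract}

\section{Introduction}

Let $U$ be a finite set. A \emph{$k$-set function} assigns a non-negative value
to each way of giving labels from $\{1,\dots,k\}$ to some of the elements of
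$U$. It is \emph{submodular in every orthant} if the gain from giving a fixed
label to an element can only fall as other elements are labelled. It is
\emph{$r$-wise monotone} if the gains of any $r$ distinct labels for the same
element have a non-negative sum. Ward and \v{Z}ivn\'y~\cite{WZ} introduced these
classes and proved that $r=2$ gives exactly the $k$-submodular functions. Larger
values of $r$ admit further objectives. Their example, with $r=k$, is to arrange
a directed graph in $k$ layers so that many edges point upwards.

They also gave two greedy maximization algorithms: a deterministic one with ratio
$1/(1+r)$, and a randomized one with ratio $1/(1+\sqrt{k/2})$. Both accept the
elements in an arbitrary order, never look at an element before its turn, and
never revise a label. They are therefore \emph{online} algorithms, and this
suggests a question.
\begin{quote}
\emph{Must the guarantee of an online algorithm vanish as $r$ grows? If not,
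what is its limit?}
\end{quote}
When $r$ is large, a label that looks best on arrival may destroy far more future
value than it earns. We show that the ratio nevertheless stays bounded away from
zero, and we determine the limit.

\subsection{Related work}

Later work has concentrated on $r\le 2$. Iwata, Tanigawa, and Yoshida~\cite{ITY}
obtained the ratio $1/2$ for $k$-submodular functions and $k/(2k-1)$ for monotone
ones, and Oshima~\cite{Oshima} improved the former to $(k^2+1)/(2k^2+1)$ for
$k\ge3$. These algorithms are also online. Offline, Aggarwal~\cite{Aggarwal}
reached $k/(2k-1)-\varepsilon$ for all $k$-submodular functions with $k\ge5$, and
Chen~\cite{Chen} proved a matching oracle bound. Spaeh, Ene, and
Nguyen~\cite{SEN} studied online $k$-submodular maximization under constraints.
All of these results assume pairwise monotonicity. For large $r$ we know of no
online guarantee for the unconstrained problem that is independent of $r$ and $k$.

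One non-monotone special case is understood. If the objective is a sum
$\sum_i f_i(S_i)$ of non-negative submodular functions of the label classes, we
obtain online submodular welfare, for which Ganz, Nuti, and Schwartz~\cite{GNS}
proved the tight ratio $1/4$. Their algorithm builds on the idea of subsampling
the input of a greedy algorithm~\cite{FHK,HKFK}. The usual analysis of
subsampling evaluates the objective on the union of the current and the optimal
solution. That union may give an element two labels, so it is not in the domain
of a $k$-set function, and a non-negative submodular extension to such unions
need not exist~\cite{SGB}.

We borrow several techniques. Besides subsampling, our main algorithm uses an
auxiliary objective that averages over random subsets of the current solution, as
in the non-oblivious local search of Filmus and Ward~\cite{FW}. Its analysis
follows a separately concave function along a zigzag, in the manner of
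Burkholder~\cite{Burkholder}, whose kernel underlies the construction
in~\cite{Chen}. Our hardness proof hides a random labelling, following
\cite{FMV,ITY}. It also uses the fact that a bounded sequence is nearly constant
at most scales, which appears as the local repetition lemma of Feige, Koren, and
Tennenholtz~\cite{FKT}.

\subsection{Contributions}

In Section~\ref{sec:sampled}, we run the deterministic algorithm of~\cite{WZ} on
a random sample of the elements. With at most $k+1$ queries per element, this
achieves the ratio $(5\sqrt5-11)/2\approx0.0902$ for every function that is
submodular in every orthant. We also observe that no deterministic online
algorithm can improve on $1/(1+r)$.

In Section~\ref{sec:main}, we raise the ratio to $1/(4e)-\varepsilon$, where
$1/(4e)\approx0.0920$. Again no monotonicity is needed. This is better than both
guarantees of~\cite{WZ} whenever $r\ge10$ and $k\ge195$.

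In Section~\ref{sec:hard}, we prove that $1/(4e)$ is optimal. Achieving
$1/(4e)+\varepsilon$ online takes exponentially many queries, already for
$r$-wise monotone functions with $r=O(\varepsilon^{-3})$, and for every $k\ge r$.
In particular, on the $k$-wise monotone functions for which the randomized
algorithm of~\cite{WZ} was designed, the best ratio attainable online with
polynomially many queries tends to $1/(4e)$ as $k$ grows.

\section{Preliminaries}

We identify $U$ with $\{1,\dots,n\}$ in order of arrival. A \emph{partial
solution} is a vector $\vx\in\{0,\dots,k\}^U$, where $0$ means ``unlabelled''. It
is an \emph{orthant} if no coordinate is $0$. We write $\vx|_S$ for the vector
that agrees with $\vx$ on $S$ and is $0$ elsewhere, and $\vx_{<u}$ for
$\vx|_{\{1,\dots,u-1\}}$. We write $\vx\preceq\vy$ if $\vx=\vy|_S$ for some $S$.
When $x_u=0$, the marginal value of label $i$ for $u$ is
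\[
f_{i,u}(\vx)=f(\vx+i\cdot\mathbf 1_u)-f(\vx).
\]
We allow $i=0$, for which the marginal is $0$. All $k$-set functions are
non-negative. We let $\vo$ be a maximizer of $f$ and put $\OPT=f(\vo)$.

\begin{definition}
A $k$-set function $f$ is \emph{submodular in every orthant} if
$f_{i,u}(\vx)\ge f_{i,u}(\vy)$ for all $i$, all $u$, and all $\vx\preceq\vy$ with
$y_u=0$. It is \emph{$r$-wise monotone} if $\sum_{i\in I}f_{i,u}(\vx)\ge0$
whenever $x_u=0$ and $I\subseteq\{1,\dots,k\}$ has size $r$.
\end{definition}

The first condition is the diminishing returns form of the definition
in~\cite[Section~2]{WZ}. Suppose that it holds, that $\vx$ vanishes on $S$, and
that $\vx^u\preceq\vx$ for each $u\in S$. Labelling the elements of $S$ one at a
time shows that, for every $\vy$,
\begin{equation}\label{eq:sub}
f(\vx+\vy|_S)-f(\vx)\ \le\ \sum_{u\in S}f_{y_u,u}(\vx^u).
\end{equation}

\begin{definition}
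When element $u$ arrives, an \emph{online algorithm} may query $f$ on any partial
solutions supported on $\{1,\dots,u\}$. It must then fix $x_u\in\{0,\dots,k\}$
permanently. It is \emph{$\alpha$-competitive} on a class of functions if
$\E f(\vx)\ge\alpha\,\OPT$ for every $f$ in the class. The function and the order
are chosen before the algorithm's random bits.
\end{definition}

Our algorithms do not need to know $n$, and our hardness result allows it to be
known. The algorithms leave some elements unlabelled, but under $r$-wise
monotonicity this can be avoided. Averaging over $I$ shows that a uniformly random
label then has non-negative expected marginal at every partial solution. Hence
replacing each $0$ in the output by an independent uniform label gives an orthant
of at least the same expected value.

We shall compare two partial solutions by mixing them. Given $\vo$ and $\vz$, and
$s,t\ge0$ with $s+t\le1$, let
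\begin{equation}\label{eq:Phi}
\Phi(s,t)=\E f(\vy),
\end{equation}
where the coordinates of $\vy$ are independent, and $y_u$ is taken from $\vo$ with
probability $s$, taken from $\vz$ with probability $t$, and set to $0$ otherwise.
Let $R_t$ denote a random set that contains each element independently with
probability $t$.

\begin{lemma}\label{lem:Phi}
If $f$ is submodular in every orthant, then $\Phi$ is a non-negative polynomial
on the triangle $s,t\ge0$, $s+t\le1$, and is concave in each variable separately.
Moreover,
\[
\Phi(s,0)\ge s f(\vo)\qquad\text{and}\qquad
\Phi_s(0,t)=\sum_{u\in U}\E f_{o_u,u}\bigl(\vz|_{R_t\setminus\{u\}}\bigr).
\]
\end{lemma}
\begin{proof}
Give each element its own pair of probabilities $(s_u,t_u)$. The expectation is
affine in each pair, and its derivative in $s_u$ is
$\E f_{o_u,u}(\vy|_{U\setminus\{u\}})$. For $v\ne u$, the mixed derivative in
$s_u$ and $s_v$ is the expected change in this marginal when $v$ receives the
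label $o_v$, which is at most $0$. The same holds for $t_u$ and $t_v$. The chain
rule now gives $\Phi_{ss}\le0$, $\Phi_{tt}\le0$, and the formula for $\Phi_s$.
Finally, $\Phi(s,0)\ge s\Phi(1,0)+(1-s)\Phi(0,0)\ge sf(\vo)$.
\end{proof}

\section{A Sampled Greedy Algorithm}\label{sec:sampled}

Our first algorithm has a parameter $p\in(0,1)$. It ignores each element with
probability $1-p$ and otherwise makes the greedy choice.

\begin{algorithm}[h]
\caption{Sampled Greedy}\label{alg:sampled}
\begin{algorithmic}
\State $\vx\gets\vzero$
\For{each arriving element $u$}
  \State With probability $p$, set $x_u$ to the least $i\in\{0,\dots,k\}$ that
  maximizes $f_{i,u}(\vx)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampled}
If $f$ is submodular in every orthant, the output of
Algorithm~\ref{alg:sampled} satisfies
\[
\E f(\vx)\ \ge\ p\left(\frac{1-p}{1+p}\right)^2\OPT.
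\]
For $p=\sqrt5-2$ the coefficient is $(5\sqrt5-11)/2$.
\end{theorem}
\begin{proof}
Let $q=(1-p)/2$. Let $X$ be the set of elements that are not ignored, and split
the others at random between two sets $O$ and $N$. Thus each element independently
joins $X$, $O$, or $N$, with probabilities $p$, $q$, and $q$. For every $u$,
ignored or not, let $z_u$ be the greedy choice at $\vx_{<u}$, and put
\[
y_u=f_{z_u,u}(\vx_{<u})\ge0,\qquad
a_u=f_{z_u,u}\bigl(\vx_{<u}+\vo|_{O\setminus\{u\}}\bigr).
\]
Both quantities are independent of which set $u$ joins. We bound
$V=\E f(\vx+\vo|_O)$ from both sides.

First, $f(\vx)=f(\vzero)+\sum_{u\in X}y_u$, so $\E f(\vx)\ge p\sum_u\E y_u$.
By~\eqref{eq:sub} and the greedy choice,
$f(\vx+\vo|_O)-f(\vx)\le\sum_{u\in O}y_u$. Hence
\begin{equation}\label{eq:Vup}
V\ \le\ \E f(\vx)+q\sum_u\E y_u\ \le\ (1+q/p)\,\E f(\vx).
\end{equation}

Second, telescoping gives $f(\vx+\vo|_O)-f(\vo|_O)=\sum_{u\in X}a_u$. With
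Lemma~\ref{lem:Phi}, this yields $V\ge q\,\OPT+p\sum_u\E a_u$. The $a_u$ may be
negative, but by~\eqref{eq:sub} and non-negativity of $f$,
\[
\sum_{u\in N}a_u\ \ge\ f(\vx+\vo|_O+\vz|_N)-f(\vx+\vo|_O)\ \ge\ -f(\vx+\vo|_O).
\]
So $q\sum_u\E a_u\ge-V$, and therefore $(1+p/q)V\ge q\,\OPT$. Together
with~\eqref{eq:Vup}, this gives $\E f(\vx)\ge pq^2(p+q)^{-2}\,\OPT$, as claimed.
\end{proof}

The random choices cannot be removed.

\begin{example}
Let $k\ge2$, and let $[P]$ be $1$ if $P$ is true and $0$ otherwise. To show that
their deterministic analysis is tight, Ward and \v{Z}ivn\'y~\cite[Section~5]{WZ}
use the function
\[
f(x_1,x_2)=\tfrac1{r+1}[x_1\ne0]+\tfrac r{r+1}[x_1\ne1\text{ and }x_2=2],
\]
which is submodular in every orthant and $r$-wise monotone, and has maximum $1$.
The same function defeats every deterministic online algorithm. When element $1$
arrives, all its labels look alike. If the algorithm picks one, rename the labels
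of this element so that it picked $1$; it then earns $1/(r+1)$. If it picks none,
delete the second term of $f$; it then earns nothing.
\end{example}

\section{A Non-Oblivious Greedy Algorithm}\label{sec:main}

Our second algorithm builds a private labelling $\vz$ and copies each of its labels
to the output with probability $1/4$. It chooses $z_u$ by looking at marginals over
random subsets of $\vz_{<u}$ of several densities. Let $\mu$ be the measure on
$(0,\frac14]$ given by
\[
\int g\,d\mu\ =\ \tfrac18\,g(\tfrac14)+\int_0^{1/4}t\,e^{4t-1}g(t)\,dt .
\]
Its total mass is $|\mu|=\frac18+\frac1{16e}<\frac16$. For $i\in\{0,\dots,k\}$,
define
\[
a_{i,u}(t)=\E f_{i,u}\bigl(\vz_{<u}|_{R_t}\bigr),\qquad
w_{i,u}=\int a_{i,u}\,d\mu,
\]
where the expectation is over $R_t$ only. These numbers depend only on $\vz_{<u}$
and on the elements that have arrived.

\begin{algorithm}[h]
\caption{Non-Oblivious Greedy}\label{alg:main}
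\begin{algorithmic}
\State $\vx\gets\vzero$, $\vz\gets\vzero$
\For{each arriving element $u$}
  \State Take $\lceil ku^4/\varepsilon^2\rceil$ independent samples, each by
  drawing $t$ from $\mu/|\mu|$ and then drawing $R_t$.
  \State For $0\le i\le k$, let $\hat w_i$ be $|\mu|$ times the sample mean of
  $f_{i,u}(\vz_{<u}|_{R_t})$.
  \State Set $z_u$ to a value $i$ that maximizes $\hat w_i$.
  \State With probability $1/4$, set $x_u\gets z_u$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$. If $f$ is submodular in every orthant, then
Algorithm~\ref{alg:main} makes $O(k^2n^5/\varepsilon^2)$ queries, and its output
satisfies
\[
\E f(\vx)\ \ge\ \left(\frac1{4e}-\varepsilon\right)\OPT.
\]
\end{theorem}
\begin{proof}
Each sample costs $k+1$ queries, which gives the query bound. The choice of $\vz$
does not depend on the coins that determine $\vx$. Given $\vz$, the expected value
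of the output is therefore $\Phi(0,\frac14)$, with $\Phi$ as in~\eqref{eq:Phi}.
Lemma~\ref{lem:zigzag} below shows that
\begin{equation}\label{eq:zigzag}
\Phi(0,\tfrac14)\ \ge\ \frac{f(\vo)}{4e}+\sum_{u\in U}
\bigl(w_{z_u,u}-w_{o_u,u}\bigr).
\end{equation}
With exact weights every summand would be non-negative, so we need only bound the
sampling error.

Condition on $\vz_{<u}$. Each $\hat w_i$ has mean $w_{i,u}$, and $\hat w_0=0$ is
exact. Every marginal lies in $[-\OPT,\OPT]$, so
\[
\E\max_i|\hat w_i-w_{i,u}|\ \le\
\Bigl(\sum_{i=1}^k\operatorname{Var}\hat w_i\Bigr)^{1/2}
\ \le\ \frac{\varepsilon\,\OPT}{6u^2}.
\]
Since $\hat w_{z_u}\ge\hat w_{o_u}$, the $u$th summand in~\eqref{eq:zigzag} has
expectation at least $-\varepsilon\,\OPT/(3u^2)$. The theorem follows because
$\sum_u1/(3u^2)<1$.
\end{proof}

\begin{lemma}\label{lem:zigzag}
Inequality~\eqref{eq:zigzag} holds for all partial solutions $\vo$ and $\vz$.
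\end{lemma}
\begin{proof}
We follow $\Phi$ along the line $s+t=\frac12$. For $0<t\le\frac14$, put
$s=\frac12-t$ and
\[
\psi(t)=\Phi(0,t),\qquad V(t)=\Phi(s,t),\qquad
g(t)=\frac{V(t)-\psi(t)}{s},\qquad D(t)=\frac{\psi(t)}t-g(t).
\]

We first relate $D$ to the weights. Adding the elements of $R_t$ in order of
arrival gives $\psi(t)=f(\vzero)+t\sum_ua_{z_u,u}(t)$. Concavity in $s$ gives
$g(t)\le\Phi_s(0,t)$. By Lemma~\ref{lem:Phi} and submodularity in every orthant,
$\Phi_s(0,t)\le\sum_ua_{o_u,u}(t)$. Since $f(\vzero)\ge0$, it follows that
\begin{equation}\label{eq:D}
\int D\,d\mu\ \ge\ \sum_{u\in U}\bigl(w_{z_u,u}-w_{o_u,u}\bigr).
\end{equation}

Next we bound the rate at which $V$ falls. By concavity in each variable and
non-negativity,
\[
\Phi_s(s,t)\le g(t),\qquad
\Phi_t(s,t)\ \ge\ \frac{\Phi(s,1-s)-\Phi(s,t)}{1-s-t}\ \ge\ -2V(t).
\]
Thus $V'=\Phi_t-\Phi_s\ge-2V-g$. The definitions give
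$V=\psi+sg=g/2+tD$, that is,
\begin{equation}\label{eq:g}
g=2V-2tD.
\end{equation}
Hence $V'\ge-4V+2tD$, or equivalently $(e^{4t}V)'\ge2te^{4t}D$. The function
$tD(t)$ is continuous at $0$, and $V(0)=\Phi(\frac12,0)\ge f(\vo)/2$. Integrating,
we obtain
\[
V(\tfrac14)\ \ge\ \frac{f(\vo)}{2e}+2\int_0^{1/4}te^{4t-1}D(t)\,dt .
\]
Finally, at $t=\frac14$ we have $\psi=(g+D)/4$, which equals $V/2+D/8$
by~\eqref{eq:g}. Therefore $\psi(\frac14)\ge f(\vo)/(4e)+\int D\,d\mu$,
and~\eqref{eq:D} completes the proof.
\end{proof}

\section{A Matching Hardness Result}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is an absolute constant $C_0$ such that for every $\varepsilon\in(0,1)$ there
is a $c>0$ with the following property. Let $k\ge r\ge C_0/\varepsilon^3$. For
infinitely many $n$, no randomized online algorithm that makes at most $e^{cn}$
queries is $(\frac1{4e}+\varepsilon)$-competitive on the $n$-element $k$-set
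functions that are submodular in every orthant and $r$-wise monotone.
\end{theorem}

Each element will have one hidden \emph{correct} label and many \emph{wrong} ones.
They look alike on arrival, but wrong labels lower the value of later elements.
Section~\ref{sec:kernel} gives a function $\varphi(s,t)$ of the densities of
correct and wrong labels, obtained by requiring equality throughout
Lemma~\ref{lem:zigzag}. Section~\ref{sec:one} evaluates it at the \emph{present}
density of correct labels and the \emph{recent} density of wrong ones. This makes
the two kinds of label indistinguishable on arrival, but the result can be
negative when the densities fluctuate. Section~\ref{sec:all} repairs this by
averaging over many time scales.

We call a continuously differentiable function on a box \emph{diminishing} if each
of its partial derivatives is non-increasing in every variable. This property is
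preserved by non-negative linear combinations and by substituting linear forms with
non-negative coefficients.

\subsection{A function of two variables}\label{sec:kernel}

Define $\varphi$ on $[0,1]^2$ and $h$ on $[0,1]$ by
\[
\varphi(s,t)=\begin{cases}
(s+t)\,e^{-4t}, & s+t\le\frac12,\\
(1-s-t)\,e^{4s-2}, & s+t\ge\frac12,\ s\le\frac12,\\
s+t-4st, & s\ge\frac12,
\end{cases}
\qquad
h(t)=\begin{cases}
e^{-4t}, & t\le\frac12,\\
e^{-2}(1-t)/t, & t\ge\frac12.
\end{cases}
\]

\begin{lemma}\label{lem:kernel}
These functions have the following properties.
\begin{props}
\item $\varphi$ is diminishing, and its partial derivatives lie in $[-3,1]$.
\item $\varphi(s,0)=s$, \ $\varphi(0,t)=t\,h(t)\le\frac1{4e}$, \ and
$\varphi_s(s,t)\le h(t)$.
\item If $s+t\le1$, then $\varphi(s,T)\ge-3|T-t|$ for all $T\in[0,1]$.
\item $h$ is twice continuously differentiable, with $0\le h\le1$,
$-4\le h'\le0$, and $|h''|\le16$, and $h''$ is $64$-Lipschitz.
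\end{props}
\end{lemma}
\begin{proof}
With $m=s+t$, the derivatives in the three regions are
\[
\begin{array}{ccccc}
\varphi_s&\varphi_t&\varphi_{ss}&\varphi_{st}&\varphi_{tt}\\ \hline
e^{-4t}&(1-4m)e^{-4t}&0&-4e^{-4t}&(16m-8)e^{-4t}\\
(3-4m)e^{4s-2}&-e^{4s-2}&(8-16m)e^{4s-2}&-4e^{4s-2}&0\\
1-4t&1-4s&0&-4&0
\end{array}
\]
Values and first derivatives agree across $m=\frac12$ and across $s=\frac12$, and
every second derivative is non-positive in its region. So $\varphi$ is
diminishing, and its gradient lies between $\nabla\varphi(1,1)=(-3,-3)$ and
$\nabla\varphi(0,0)=(1,1)$. This proves (i).

For (ii), $te^{-4t}$ has maximum $\frac1{4e}$, and
$e^{-2}(1-t)\le\frac1{2e^2}<\frac1{4e}$ for $t\ge\frac12$. Also
$\varphi_s(s,t)\le\varphi_s(0,t)$. The latter equals $h(t)$ for $t\le\frac12$, and
for $t\ge\frac12$ we have $h(t)-\varphi_s(0,t)=e^{-2}(2t-1)^2/t\ge0$.

If $s+t\le1$, then $\varphi(s,t)\ge0$. This is clear in the first two regions, and
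in the third $s+t-4st\ge(s+t)^2-4st\ge0$. Now (iii) follows from (i).

For (iv), both pieces of $h$ give $(h,h',h'')=e^{-2}(1,-4,16)$ at $t=\frac12$. The
bounds, including $|h'''|\le64$, are immediate on each piece.
\end{proof}

\subsection{A single time scale}\label{sec:one}

Fix an integer $M\ge2$, and put $\gamma=M^{-2}$ and $L=M^3$. For $1\le j\le L$,
take variables $p_j\in[0,\gamma]$ and $q_j,t_j\in[0,1]$. Later, $t_j$ will be the
density of wrong labels in the $j$th of $L$ consecutive intervals, and $p_j+q_j$
the density of correct ones. Put $m_j=p_j+q_j+t_j$, and define the moving average
\[
T_1=0,\qquad T_{j+1}=(1-\gamma)T_j+\gamma t_j .
\]
Thus $T_j=\sum_i\kappa_{ji}t_i\in[0,1]$, where
$\kappa_{ji}=\gamma(1-\gamma)^{j-1-i}$ for $i<j$ and $\kappa_{ji}=0$ otherwise. We
have $0\le\kappa_{ji}\le\gamma$ and $\sum_j\kappa_{ji}\le1$. Let
\begin{equation}\label{eq:G}
G=\sum_{j=1}^L\Bigl(\varphi(q_j,T_j)+(p_j+t_j-T_j)\,h(T_j)\Bigr)-P,
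\qquad
P=84\gamma\sum_{j=1}^Lm_j^2+84\gamma^2\Bigl(\sum_{j=1}^Lm_j\Bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:G}
The function $G$ has the following properties.
\begin{props}
\item $G$ is diminishing, and $\partial G/\partial q_j\le\partial G/\partial p_j$
for every $j$.
\item All partial derivatives of $G$ are at least $-C$, for an absolute constant
$C$.
\item If $m_j\le1$ for all $j$, then
$\bigl|G-\sum_j\varphi(q_j,T_j)\bigr|\le172L/M$.
\item If all variables with index greater than $j$ are $0$, then $G$ depends on
$(p_j,q_j,t_j)$ only through $q_j$ and $m_j$.
\end{props}
\end{lemma}
\begin{proof}
The sum of the terms $(t_j-T_j)h(T_j)$ nearly telescopes. Let $H(T)=\int_0^Th$,
write $T^+=T+\gamma(t-T)$, and define
\[
\rho(t,T)=(t-T)\,h(T)-\frac{H(T^+)-H(T)}{\gamma}.
\]
Then
\begin{equation}\label{eq:split}
G=\sum_j\varphi(q_j,T_j)+\frac{H(T_{L+1})}\gamma+W-P,
\qquad W=\sum_j\bigl(\rho(t_j,T_j)+p_jh(T_j)\bigr).
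\end{equation}
Differentiating gives
\begin{align*}
\rho_{tt}&=-\gamma h'(T^+),\\
\rho_{tT}&=h'(T)-h'(T^+)+\gamma h'(T^+),\\
\rho_{TT}&=\Bigl((t-T)h''(T)-\frac{h'(T^+)-h'(T)}\gamma\Bigr)
 +2\bigl(h'(T^+)-h'(T)\bigr)-\gamma h'(T^+).
\end{align*}
Since $|T^+-T|\le\gamma$, Lemma~\ref{lem:kernel}(iv) and Taylor's theorem give
\[
|\rho|\le2\gamma,\qquad|\rho_{tt}|\le4\gamma,\qquad|\rho_{tT}|\le20\gamma,\qquad
|\rho_{TT}|\le(32+32+4)\gamma .
\]

(i) The first two terms of~\eqref{eq:split} are diminishing, because $\varphi$ is
diminishing and $H$ is concave. It suffices to show that no second derivative of
$W-P$ is positive. As $p_j\le\gamma$, all second derivatives of
$\rho(t,T)+p_jh(T)$ in $(t,T)$ are at most $84\gamma$ in absolute value. Hence
\[
\frac{\partial^2W}{\partial t_i\,\partial t_{i'}}
\ \le\ 84\gamma\Bigl([i=i']+\kappa_{ii'}+\kappa_{i'i}
 +\sum_j\kappa_{ji}\kappa_{ji'}\Bigr)
\ \le\ 84\gamma\bigl([i=i']+2\gamma\bigr)
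\ \le\ \frac{\partial^2P}{\partial t_i\,\partial t_{i'}} .
\]
The only other non-zero second derivatives of $W$ are
$\partial^2W/\partial p_j\partial t_i=\kappa_{ji}h'(T_j)\le0$, and all second
derivatives of $P$ are non-negative. So $G$ is diminishing. Moreover,
$\partial G/\partial q_j-\partial G/\partial p_j=\varphi_s(q_j,T_j)-h(T_j)\le0$ by
Lemma~\ref{lem:kernel}(ii).

(ii) The $j$th summand in~\eqref{eq:G} has bounded derivatives in $p_j$, $q_j$,
$t_j$, and $T_j$, and $\sum_j\kappa_{ji}\le1$. The derivatives of $P$ are
$O(\gamma+\gamma^2L)=O(1)$.

(iii) We have $0\le H\le1$, \ $|W|\le3\gamma L$, and
$0\le P\le84\gamma L+84\gamma^2L^2$. Since $1/\gamma=\gamma^2L^2=L/M$ and
$\gamma\le1/M$, the claim follows from~\eqref{eq:split}.

(iv) Each summand of~\eqref{eq:G} with index $i>j$ equals
$\varphi(0,T_i)-T_ih(T_i)=0$. The summands with $i<j$ do not involve the variables
with index $j$, and neither does $T_j$. The $j$th summand is
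$\varphi(q_j,T_j)+(m_j-q_j-T_j)h(T_j)$, and $P$ involves only $m_1,\dots,m_L$.
\end{proof}

\subsection{Combining the scales}\label{sec:all}

Let $J=M^2$, let $b$ be a multiple of $M^2$, and let $n=bL^J$. For
$0\le\ell\le J$, divide $U$ into consecutive intervals of $bL^\ell$ elements,
called the \emph{blocks of level $\ell$}. Blocks of level $0$ are called
\emph{cells}. A block of level $\ell\ge1$ consists of $L$ blocks of level
$\ell-1$, its \emph{children}.

Let $k_0=2M^2\le k$. Labels $1,\dots,k_0$ are \emph{active} and the remaining
labels are \emph{inert}. Fix $\sigma\in\{1,\dots,k_0\}^U$. For a partial solution
$\vx$ and a cell $I$, let $s_I$ be the fraction of $u\in I$ with $x_u=\sigma_u$,
and let $t_I$ be the fraction with any other active label. Split $s_I$ as
\[
p_I=\min(s_I,\gamma),\qquad q_I=s_I-p_I .
\]
For a larger block, define $p$, $q$, and $t$ as the averages of these quantities
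over its cells. For a block $B$ of level at least $1$, let $G_B$ be the value of
$G$ at the triples $(p,q,t)$ of its $L$ children, taken in order of arrival. Write
$\E_B$ for the average obtained by choosing a level uniformly from $\{1,\dots,J\}$
and then a uniform block $B$ of that level. Our function is
\[
f_\sigma(\vx)\ =\ \frac{181}M+\frac{\E_B\,G_B}{L}
+\frac{|\{u:x_u>k_0\}|}{Mn}.
\]

\begin{lemma}\label{lem:f}
The function $f_\sigma$ has the following properties.
\begin{props}
\item It is non-negative.
\item It is submodular in every orthant.
\item It is $r$-wise monotone whenever $k_0(1+CM)\le r\le k$.
\item $f_\sigma(\sigma)\ge1$, and
$f_\sigma(\vx)\le\frac1{4e}+\frac{354}M+\max_Iq_I$ for every $\vx$.
\end{props}
\end{lemma}
\begin{proof}
(i) Consider a block $B$ whose children have triples $(p_j,q_j,t_j)$, and let
$\bar t$ be the mean of the $t_j$. Since
$T_j-\bar t=\sum_i\kappa_{ji}(t_i-\bar t)-(1-\gamma)^{j-1}\bar t$, we have
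$\sum_j|T_j-\bar t|\le\sum_i|t_i-\bar t|+1/\gamma$. As $q_j+t_j\le1$,
Lemma~\ref{lem:kernel}(iii) gives
\begin{equation}\label{eq:fluct}
\frac1L\sum_j\varphi(q_j,T_j)\ \ge\ -\frac3L\sum_j|T_j-t_j|
\ \ge\ -\frac6L\sum_j|t_j-\bar t|-\frac3M .
\end{equation}
Now choose a uniform cell, and let $\tau_\ell$ be the value of $t$ for the block of
level $\ell$ that contains it. Then $\tau_J,\dots,\tau_0$ is a martingale with
values in $[0,1]$. Its increments are orthogonal, so
$\sum_{\ell=1}^J\E(\tau_{\ell-1}-\tau_\ell)^2\le1$. By the Cauchy--Schwarz
inequality,
\[
\E_B\,\frac1L\sum_j|t_j-\bar t|
\ =\ \frac1J\sum_{\ell=1}^J\E|\tau_{\ell-1}-\tau_\ell|
\ \le\ \frac1{\sqrt J}\ =\ \frac1M .
\]
So the left side of~\eqref{eq:fluct} is at least $-9/M$ on average. By
Lemma~\ref{lem:G}(iii), $\E_BG_B/L\ge-181/M$.

(ii) Inert labels have constant marginals, so consider an active label for an
element $u$ of a cell $I$. Regard $F=\E_BG_B/L$ as a function of the triples of
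all cells. By Lemma~\ref{lem:G}(i), $F$ is diminishing and
$\partial F/\partial q_I\le\partial F/\partial p_I$. Let $\vx\preceq\vy$ with
$y_u=0$, and let $X$ and $Y$ be the corresponding vectors of triples. Then
$X\le Y$ coordinatewise.

Because $\gamma b$ is an integer, labelling $u$ increases exactly one of $p_I$,
$q_I$, and $t_I$, by $1/b$. If it increases the same one at $\vx$ and at $\vy$,
the marginal at $\vx$ is at least that at $\vy$, since $F$ is diminishing. The only
other possibility is that it increases $p_I$ at $\vx$ and $q_I$ at $\vy$. In that
case $p_I=\gamma$ at $\vy$. So for $0\le\theta\le1/b$ the point
$X_\theta=X+\theta\mathbf 1_{p_I}$ lies below $Y$, and hence below
$Y_\theta=Y+\theta\mathbf 1_{q_I}$. Therefore
\[
\frac{\partial F}{\partial p_I}(X_\theta)\ \ge\
\frac{\partial F}{\partial q_I}(X_\theta)\ \ge\
\frac{\partial F}{\partial q_I}(Y_\theta),
\]
and integrating over $\theta$ gives the required inequality.

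(iii) Giving $u$ an active label affects one block $B$ of each level $\ell\ge1$.
It increases one argument of $G_B$ by $1/(bL^{\ell-1})$, and $G_B$ has coefficient
$1/(JL^{J-\ell+1})$ in $f_\sigma$. By Lemma~\ref{lem:G}(ii), each level thus
contributes at least $-C/(Jn)$, and the marginal is at least $-C/n$. An inert label
has marginal $1/(Mn)$. The marginals of any $r$ labels therefore sum to at least
$(r-k_0)/(Mn)-k_0C/n\ge0$.

(iv) At $\vx=\sigma$, every $T_j$ is $0$ and every $q_j$ is $1-\gamma$. By
Lemmas~\ref{lem:kernel}(ii) and~\ref{lem:G}(iii),
$f_\sigma(\sigma)\ge1-\gamma+9/M\ge1$. For general $\vx$,
Lemma~\ref{lem:kernel}(ii) gives $\varphi(q_j,T_j)\le\frac1{4e}+q_j$, and the
other terms contribute at most $(181+172+1)/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $M=\lceil356/\varepsilon\rceil$. Then $k_0(1+CM)=O(\varepsilon^{-3})$, so for a
suitable $C_0$ every $f_\sigma$ belongs to the class in the theorem, by
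Lemma~\ref{lem:f}. Put $c=\gamma^2/(4L^J)$, so that the query bound is
$Q=e^{cn}=e^{\gamma^2b/4}$. Choose $\sigma$ uniformly at random and fix the random
bits of the algorithm. We show that its output is unlikely to have $q_I>0$ for any
cell $I$.

Fix a cell $I$ and condition on $\sigma$ outside $I$. The run up to the arrival of
the first element of $I$ does not depend on $\sigma|_I$. While the elements of $I$
arrive, every query $\vx$ vanishes on all later cells. In each block of positive
level that contains $I$, all children after the one containing $I$ are then empty.
By Lemma~\ref{lem:G}(iv), $f_\sigma(\vx)$ depends on the triple of $I$ only through
$q_I$ and $p_I+q_I+t_I$. The second quantity is the fraction of active labels in
$I$, which does not involve $\sigma$. So the answer depends on $\sigma|_I$ only
through $q_I$.

Simulate this part of the run, answering every query as if $q_I=0$ and allowing at
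most $Q$ queries. This produces at most $Q+1$ vectors, namely the queries and the
labels assigned to $I$, and none of them depends on $\sigma|_I$. For each of them,
$bs_I$ is a sum of $b$ independent indicators with means at most
$1/k_0=\gamma/2$. By Hoeffding's inequality,
\[
\Pr[q_I>0]=\Pr[s_I>\gamma]\le e^{-\gamma^2b/2}.
\]
If $q_I=0$ for all these vectors, then by induction on the queries the real run
coincides with the simulation, and the output has $q_I=0$.

There are $L^J$ cells. The probability that the output has $q_I>0$ for some $I$ is
therefore at most $L^J(Q+1)e^{-\gamma^2b/2}$, which is at most $1/M$ for all large
$b$. We now average over the algorithm's random bits as well. Since $q_I\le1$,
Lemma~\ref{lem:f}(iv) gives
\[
\E f_\sigma(\vx)\ \le\ \frac1{4e}+\frac{355}M\ <\ \frac1{4e}+\varepsilon .
\]
The same bound holds for some fixed $\sigma$, and $f_\sigma$ has maximum value at
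least $1$.
\end{proof}

\section{Conclusion}

As $r$ and $k$ grow, the best ratio of an online algorithm with polynomially many
queries tends to $1/(4e)$, while the best deterministic ratio is $1/(1+r)$. The
greedy analyses in~\cite{WZ} control the damage done by a label through the
marginals of the other labels of the same element, and this control weakens with
$r$. We control the total damage instead. If the labels that the algorithm withheld
were added to the solution, its value would still be non-negative. As those labels
were withheld at random, the labels that were used cannot have done much harm.

Two questions remain. First, Theorem~\ref{thm:hard} limits the number of queries,
because a query with many correct labels in the current cell would expose them. We
do not know whether an online algorithm with unlimited queries can beat $1/(4e)$.
Second, we have determined only the limit in $r$. For large $k$, the optimal online
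ratio is close to $1/2$ when $r\le2$~\cite{ITY} and is $1/(4e)+O(r^{-1/3})$ in
general. Its exact value for intermediate $r$, and the true rate of convergence,
are open.

\end{document}
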